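# Transformations and Wrappers in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alexander and Pedersen call a conversion of agents between reinforcement learning (RL) frameworks a *transformation* if every destination environment ranks the converted agents as some source environment ranks the originals. We ask what such a conversion can do to an agent. Between fully stochastic frameworks, we show that every transformation whose range is not contained in a line is a *wrapper*: it can be carried out by running one copy of the agent, without inspecting, cloning or rewinding it. The same holds, without exceptions, for deterministic agents. We determine how long the copy may need to run before the wrapper acts. The answer depends on whether probabilities must be rational and whether rewards can be negative. Consequences include a converse to the Alexander–Pedersen Preservation Theorem and a separation of RL with punishments from RL without them.

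## 1 Introduction

*What can be done to an agent without disturbing its place among its rivals?* Suppose an agent was built for one version of RL and we wish to use it in another. We might place it behind an interpreter which translates percepts and actions. We might also run several copies and take a vote, or try out several futures and rewind, or read off its action probabilities and alter them.

Alexander and Pedersen [3] proposed a criterion for such a conversion to be faithful. They called conversions meeting it **transformations**, proved that these preserve relative intelligence in the sense of [1], and studied when they exist. Their criterion mentions only rankings. It allows the converted agent to depend on the original in any way at all, even non-measurably. Their motivating example, however, is an interpreter. Must every transformation be one?

We will show that the answer is essentially yes. Call an interpreter a **wrapper** if, before each of its own actions, it continues a single ongoing interview with the original agent. Our main result (Theorem 2) builds a wrapper from ordinal faithfulness alone. In the fully stochastic framework of [3], where probabilities are rational, the non-degenerate transformations are exactly the non-degenerate wrappers with bounded interviews. With real probabilities, interviews can be unbounded. If negative rewards are also allowed, an interview may have to last infinitely long. Even then, one copy of the agent suffices.

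The closest earlier result comes from game theory. Building on Farina and Pipis [8], Zhang, Farina and Sandholm [16, Theorem 4.1] proved that the linear self-maps of the strategy polytope of a *finite* decision tree are exactly the "untimed communication deviations". These are the finite versions of our wrappers. We go beyond that theorem in two ways. First, we derive linearity, along with all the regularity we need, from rankings. Second, our horizon is infinite and performance can be discontinuous in the agent, so the wrapper cannot be obtained by induction on a finite tree.

## 2 Preliminaries

Fix $\mathbb K\in\{\mathbb Q,\mathbb R\}$; in [3], $\mathbb K=\mathbb Q$. Let $\mathcal A$ and $\mathcal E$ be disjoint finite sets of **actions** and **percepts**, with $|\mathcal A|\ge2$. Let $R:\mathcal E\to\mathbb Z$ be a **reward** function whose range includes $0$ and $1$.

A **history** is a finite alternating sequence $x_1y_1x_2\ldots$ of percepts and actions. Let $H_E$ contain the histories of even length, written $h$, and $H_A$ those of odd length, written $j$. Every history counts as extending itself.

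An **agent** $\pi$ assigns to each $j$ a $\mathbb K$-valued probability distribution on $\mathcal A$. An **environment** $\mu$ assigns to each $h$ such a distribution on $\mathcal E$. Either is **deterministic** if all its distributions are point masses.

For a history $s$, let $P^\pi(s)$ be the product of the probabilities which $\pi$ assigns to the actions in $s$. Define $P_\mu(s)$ likewise for the percepts. The expected reward from the first $n$ percepts is
$$V^\pi_{\mu,n}=\sum_{|h|<2n}r_\mu(h)P^\pi(h),\qquad r_\mu(h)=\sum_xP_\mu(hx)R(x).\tag{1}$$
As in [3], following [2], $\mu$ is **well-behaved** if $V^\pi_\mu=\lim_nV^\pi_{\mu,n}$ exists in $\mathbb R$ for every agent $\pi$.

**Definition 1.** A **framework** consists of either all agents or all deterministic agents, either all well-behaved environments or all deterministic well-behaved environments, and the function $V$. It is **fully stochastic** if neither restriction to determinism is made.

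Throughout, $\mathscr F$ is a source framework and $\overline{\mathscr F}$ is a destination framework. The latter has its own actions, percepts and rewards, marked with bars. We write $g$ for members of $\overline H_E$, and $u,v$ for destination percepts and actions.

The **plan** of $\pi$ is the vector $P^\pi\in[0,1]^{H_E}$ (its sequence form [15]). Plans are exactly the nonnegative $\mathbb K$-valued vectors $p$ with $p(\langle\rangle)=1$ and $\sum_yp(hxy)=p(h)$ for all $h,x$. In particular, they are closed under finite rational mixtures (cf. [4]).

**Definition 2.** A **conversion** is a function $\pi\mapsto\pi^*$ from the agents of $\mathscr F$ to those of $\overline{\mathscr F}$. It is **collinear** if the plans $P^{\pi^*}$ all lie on one line. Following [3], it is a **transformation** if:

1. (Faithfulness) For each environment $\mu$ of $\overline{\mathscr F}$ there is an environment $\mu_*$ of $\mathscr F$ such that, for all $\pi,\rho$, $\overline V^{\pi^*}_\mu<\overline V^{\rho^*}_\mu$ iff $V^\pi_{\mu_*}<V^\rho_{\mu_*}$.
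2. (Nontriviality) $\overline V^{\pi^*}_\mu$ varies with $\pi$ for some $\mu$, and varies with $\mu$ for some $\pi$.

Let $X=\mathcal A^{H_A}$ be the compact metrizable space of deterministic agents. A Borel probability measure $\kappa$ on $X$ **represents** $\pi$ if $P^\pi(h)=\int P^\rho(h)\,d\kappa(\rho)$ for all $h$. As in Kuhn's theorem [13], the product measure $\kappa_\pi=\bigotimes_j\pi(\cdot|j)$ represents $\pi$.

**Lemma 1 (Averaging).** *If $\mu$ is well-behaved, then $\sup_{n,\pi}|V^\pi_{\mu,n}|<\infty$, and $V^\pi_\mu=\int V^\rho_\mu\,d\kappa(\rho)$ whenever $\kappa$ represents $\pi$.*

*Proof.* Let $Z$ be the set of agents whose probabilities are all positive rationals, topologized as a countable product of discrete spaces. It is completely metrizable and is covered by the closed sets $\{\pi:\sup_n|V^\pi_{\mu,n}|\le C\}$, $C\in\mathbb N$. By the Baire category theorem, there are $C,N$ and $\pi_0\in Z$ such that the bound $C$ holds for all $\pi\in Z$ agreeing with $\pi_0$ on histories shorter than $2N$. Each $V^\pi_{\mu,n}$ is a polynomial in finitely many probabilities, so the bound holds for all agents which so agree.

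For $n\ge N$, write
$$V^\pi_{\mu,n}=V^\pi_{\mu,N}+\sum_{|h|=2N}P^\pi(h)G_{h,n}(\pi),$$
where $G_{h,n}$ depends only on behavior at extensions of $h$. Varying only that behavior shows that $G_{h,n}$ has oscillation at most $2C/P^{\pi_0}(h)$. Hence $|V^\rho_{\mu,n}-V^{\rho'}_{\mu,n}|$ is uniformly bounded for $\rho,\rho'\in X$ agreeing on histories shorter than $2N$. There are finitely many such agreement classes, and each agent's sequence is bounded. This gives a uniform bound on $X$. Averaging (1) and applying dominated convergence finishes the proof. ∎

Call a function of $\pi$ **basic** if it is a finite rational linear combination of the $P^\pi(h)$.

**Lemma 2 (Realization).**

1. *For each $h$ there is a deterministic well-behaved $\mu$ with $V^\pi_\mu-P^\pi(h)$ constant in $\pi$.*
2. *For a bounded function $f$ on all agents, there is a well-behaved $\mu$ with $V^\pi_\mu-f(\pi)$ constant in each of these cases:*
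   - *(a) $f$ is basic;*
   - *(b) $f(\pi)=\sum_hc(h)P^\pi(h)$ with real $c(h)\ge0$;*
   - *(c) $R$ takes a negative value and $f$ is a pointwise limit of basic functions.*

*Proof.* (1) Let $C$ be the sum of the absolute rewards in $h$. Emit the percepts of $h$ until the agent either departs from $h$ or completes it. Then emit reward $1$ until the total is $C$ or $C+1$, respectively, and emit reward $0$ thereafter.

(2) The function $1-P^\pi(h)$ is the sum of the $P^\pi(h')$ over the other $h'$ with the same percepts. So (a) reduces to (b). In cases (b) and (c), write $f=\lim f_k$ with $f_k$ basic and $f_0=0$. In case (b), take the coefficients nondecreasing in $k$.

The environment secretly draws $N\ge0$ with probability $2^{-N-1}$ and emits $N$ independent uniform percepts. The expected rewards of this stage are summable and independent of the agent. If the stage ends in history $h$, then on each later turn $t$ the environment uses a rational distribution with mean reward $q(h,t)$. Any rational mean in $[0,1]$ is available, and in case (c) any in $[-1,1]$. This second stage contributes
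$$\sum_{|h|<2t}\tfrac12(2|\mathcal E|)^{-|h|/2}q(h,t)P^\pi(h)$$
on turn $t$.

Choose successive finite blocks of turns $I_1,I_2,\ldots$, each late enough and long enough that this contribution can be made $(f_k-f_{k-1})/|I_k|$ throughout $I_k$. Put $q=0$ elsewhere. The partial sums lie between consecutive $f_k$, so they converge to $f$.

Finally, all sufficiently large $N$ behave alike on a given history. Summing out $N$ therefore gives an environment with rational probabilities. ∎

By Lemma 2(1), and because constant totals $0$ and $1$ are available, Nontriviality just says that the plans $P^{\pi^*}$ are not all equal.

## 3 Converting agents using wrappers and preserving relative intelligence

### 3.1 Introduction to wrappers

A **record** is a member of $H_E$ or an infinite sequence $x_1y_1x_2y_2\ldots$. Let $[s]$ be the set of records extending $s$. These sets generate the $\sigma$-algebra on records.

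**Definition 3.** A **wrapper** specifies, for each destination history $gu$:

- an **interview rule**, assigning to each finite record a distribution on $\mathcal E\cup\{\text{stop}\}$;
- an **answer rule**, measurably assigning to each record a distribution on $\overline{\mathcal A}$.

These distributions may be real-valued. Run on an agent $\pi$, the wrapper keeps a record $z$, initially empty. On its turn, while $z$ is finite, it draws from the interview rule. If it draws $x$, it obtains $y$ from $\pi(\cdot|zx)$, replaces $z$ by $zxy$, and draws again. When it draws "stop", or when $z$ has become infinite, it acts by the answer rule. The record is carried over to the next turn.

Let $w_g(\pi)$ be the probability that the wrapper takes the actions in $g$ when given the percepts in $g$. The wrapper **implements** a conversion if $w_g(\pi)=P^{\pi^*}(g)$ for all $g$ and all agents $\pi$ of $\mathscr F$.

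A wrapper is **terminating** if, for all agents and percept sequences, its record is almost surely finite after each turn. It is **bounded** if the length of the record after turn $n$ is almost surely bounded by a number depending only on $n$.

A wrapper consults each history at most once. Running it on $\pi$ is therefore the same as running it on a deterministic agent drawn from $\kappa_\pi$:
$$w_g(\pi)=\int w_g(\rho)\,d\kappa_\pi(\rho).\tag{2}$$
For the same reason, termination and boundedness need only be checked on $X$.

**Lemma 3.** *For a terminating wrapper, $w_g(\pi)=\sum_hA(g,h)P^\pi(h)$ with $A(g,h)\ge0$, and the series converges uniformly in $\pi$.*

*Proof.* Group the runs producing $g$ by their final record $h$. The probability of each is $P^\pi(h)$ times a product of the wrapper's own probabilities. This gives the series, so $w_g$ is lower semicontinuous on $X$. So is $1-w_g$, which is a finite sum of other $w_{g'}$. Thus $w_g$ is continuous on $X$. By Dini's theorem the series converges uniformly there, and by averaging it does so on all agents. ∎

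### 3.2 Preservation of relative intelligence by wrappers

For an ultrafilter $\mathcal U$ on a framework's environments, the comparator of [1, 3] declares $\pi\le_{\mathcal U}\rho$ iff $\{\mu:V^\pi_\mu\le V^\rho_\mu\}\in\mathcal U$.

**Definition 4.** A conversion **preserves relative intelligence** if, for every ultrafilter $\mathcal U$ on the destination environments, there is an ultrafilter $\mathcal U'$ on the source environments such that $\pi\le_{\mathcal U'}\rho$ iff $\pi^*\le_{\mathcal U}\rho^*$, for all $\pi,\rho$.

The Preservation Theorem [3, Theorem 1] shows that every transformation preserves relative intelligence. It therefore applies to the following wrappers.

**Theorem 1.** *Suppose $\mathscr F$ allows stochastic environments, and either $\overline R\ge0$ or $R$ takes a negative value. Every nontrivial conversion implemented by a terminating wrapper is a transformation.*

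*Proof.* Given a destination environment $\mu$, let $f_n=\sum_{|g|<2n}r_\mu(g)w_g$. For $\rho\in X$ we have $f_n(\rho)=\overline V^{\rho^*}_{\mu,n}$. By Lemma 1 and (2), the $f_n$ converge on all agents to a bounded function $f$, and $f(\pi)=\overline V^{\pi^*}_\mu$ on the agents of $\mathscr F$.

By Lemma 3, $f$ falls under case (b) of Lemma 2 if $\overline R\ge0$, and under case (c) if $R$ takes a negative value. That lemma supplies $\mu_*$. ∎

*Example 1.* Not every transformation is a wrapper. Let both frameworks be fully stochastic, and fix $x,y$ and $v\ne v'$. Let $\pi^*$ first play $v$ with probability $\pi(y|x)^2$ and $v'$ otherwise, and play $v$ ever after. Each destination environment ranks agents by $\pi(y|x)$, or by $-\pi(y|x)$, or ties them all. So this is a transformation by Lemma 2, although it violates (2).

This example is collinear. Any collinear transformation is determined, up to plans, by a single coordinate $P^{\pi^*}(g)$. By Lemma 2(1) and Faithfulness, it retains nothing about an agent except its score in one fixed environment.

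## 4 Concrete results

Our main result says that, between fully stochastic frameworks, collinear transformations are the only exceptions.

**Theorem 2 (Wrapper Theorem).** *Suppose $\pi\mapsto\pi^*$ is a transformation from $\mathscr F$ to $\overline{\mathscr F}$, and either*

- *(S) both frameworks are fully stochastic and the transformation is not collinear, or*
- *(D) both frameworks have only deterministic agents.*

*Then the transformation is implemented by a wrapper of the following kind.*

| | $R\ge0$ | $R$ takes a negative value |
|---|---|---|
| (S), $\mathbb K=\mathbb Q$ | bounded | bounded |
| (S), $\mathbb K=\mathbb R$ | terminating | unrestricted |
| (D) | bounded | unrestricted |

*If $\mathscr F$ allows stochastic environments, then "terminating" cannot be improved to "bounded", and neither "unrestricted" can be improved to "terminating".*

### 4.1 Proof of Theorem 2

Write $F_g(\pi)=P^{\pi^*}(g)$. We will first show that rankings force each $F_g$ to be a rescaled performance function. We will then read off from $F_g$ the distribution which the wrapper's record ought to have, and construct a wrapper with these distributions. The negative parts come last.

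The first step uses classical affine geometry and the uniqueness argument for von Neumann–Morgenstern utilities. See [6] for related affinity results in social choice.

**Lemma 4 (Midpoints).** *Suppose a non-collinear conversion between fully stochastic frameworks preserves relative intelligence. Then $T:P^\pi\mapsto P^{\pi^*}$ is well defined and preserves midpoints.*

*Proof.* Suppose $P^\pi-P^\rho=t(P^{\pi'}-P^{\rho'})$ with $t>0$. By (1), every source environment compares $\pi,\rho$ as it compares $\pi',\rho'$. Hence so does every source comparator. Applying Definition 4 to principal ultrafilters, every destination environment compares the two converted pairs alike.

By Lemma 2(2a), every finitely supported rational functional therefore has the same sign on
$$d=P^{\pi^*}-P^{\rho^*}\quad\text{and}\quad d'=P^{(\pi')^*}-P^{(\rho')^*}.$$
Thus $d=0$ iff $d'=0$. If both are nonzero, they are positive multiples of each other, since otherwise some such functional would be positive on one and negative on the other. Taking $\pi'=\rho'$ shows that $T$ is well defined. We have also shown that $T$ sends parallel differences to parallel differences.

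Let $m_{pq}$ denote the midpoint of plans $p,q$. If $Tp=Tq$, then $Tm_{pq}=Tp$. Otherwise choose $r$ with $Tr$ off the line through $Tp,Tq$. Use affine coordinates in which $Tp=(0,0)$, $Tq=(1,0)$ and $Tr=(0,1)$. Then
$$Tm_{pq}=(a,0),\qquad Tm_{pr}=(0,b),\qquad Tm_{qr}=(c,1-c)$$
for some $a,b,c$. Each segment joining two of the midpoints is parallel to the remaining side of the triangle. This gives $a=b$, $a=c$ and $b=1-c$, so $a=\frac12$. ∎

**Proposition 1.** *Under the hypotheses of Theorem 2, for each $g$ there are a source environment $\nu$ and reals $a\ge0$, $b$ such that $F_g(\pi)=aV^\pi_\nu+b$ for every agent $\pi$ of $\mathscr F$.*

*Proof.* By Lemma 2(1) and Faithfulness, some $G(\pi)=V^\pi_\nu$ ranks agents as $F_g$ does. If $F_g$ is constant, take $a=0$. In case (D), a nonconstant $F_g$ has two values, hence so does $G$, and we are done.

In case (S), both are midpoint-preserving functions of plans, by Lemma 4. Normalize both, by positive affine maps, to be $0$ at some $p_0$ and $1$ at some $p_1$. Suppose they differ at $p$. Mixing $p$ with the midpoint of $p_0,p_1$, with a small dyadic weight on $p$, we may assume both values lie in $(0,1)$. Choose a dyadic $t$ strictly between them. Both functions equal $t$ at $(1-t)p_0+tp_1$, so they rank that plan differently against $p$, a contradiction. ∎

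For the second step we work on $X$. Call $f:X\to\mathbb R$ **linear** if it is bounded and every finite real relation $\sum_ia_iP^{\rho_i}=0$ implies $\sum_ia_if(\rho_i)=0$.

For a history $s$, let $s\triangleright\pi$ be the deterministic agent which takes the actions in $s$ along $s$, acts as $\pi$ at extensions of $s$, and takes a fixed default action elsewhere. Define
$$f^s(\pi)=f(s\triangleright\pi)-\inf_\rho f(s\triangleright\rho).$$
Thus $f^s(\pi)$ measures how much better $\pi$ does after $s$ than the worst continuation. Also put
$$c_f(\langle\rangle)=\inf f,\qquad c_f(jy)=\inf_\rho f(jy\triangleright\rho)-\inf_\rho f(j\triangleright\rho)\ge0.$$
The next lemma is an analogue of the performance difference identity [10].

**Lemma 5.** *If $f$ is linear, then*
$$f^h=\sum_xf^{hx},\qquad f^j(\pi)=c_f(jy)+f^{jy}(\pi)\quad\text{for }y=\pi(j).\tag{3}$$
*The lower semicontinuous envelope of $f$ is $\sum_hc_f(h)P^\pi(h)$. Both semicontinuous envelopes of $f$ are linear.*

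*Proof.* The vector $P^{h\triangleright\pi}-\sum_xP^{hx\triangleright\pi}$ does not depend on $\pi$, so $f^h-\sum_xf^{hx}$ is constant. The $f^{hx}$ depend on disjoint sets of coordinates, so their sum, like $f^h$, has infimum $0$. This proves the first identity. The second holds because $j\triangleright\pi$ and $jy\triangleright\pi$ have the same plan.

Iterating (3) gives
$$f(\pi)=\sum_{|h|\le2n}c_f(h)P^\pi(h)+\sum_{|h|=2n}P^\pi(h)f^h(\pi).$$
The first sum is therefore the infimum of $f$ over the agents agreeing with $\pi$ on histories shorter than $2n$. Letting $n\to\infty$ gives the lower envelope, which is visibly linear. For the upper envelope, apply this to $-f$. ∎

For linear $f\ge0$ and $\pi\in X$, define the **record measure** $m^\pi_f$ to have total mass $f(\pi)$ and
$$m^\pi_f([j])=P^\pi(j)f^j(\pi),\qquad m^\pi_f(\{h\})=P^\pi(h)c_f(h).$$
The identities (3) are the consistency conditions for Kolmogorov's extension theorem, so this measure exists. It is concentrated on records consistent with $\pi$. By Lemma 5, if $f$ is lower semicontinuous, it is concentrated on finite records.

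The wrapper's answer rule will be a Radon–Nikodym derivative of record measures. The difficulty is that the wrapper does not know $\pi$. One measurable function must serve for uncountably many measures, many of them mutually singular. Problems of this kind can have no Borel solution [5].

We overcome this using **Baire class one** functions, that is, pointwise limits of continuous functions. Recall [11, §24] that on $X$ these are the functions for which preimages of open sets are $F_\sigma$. They include the semicontinuous functions, and the restriction of one to a nonempty closed set has a point of continuity. The following construction is the transfinite alternating sum of Kechris and Louveau [12] and Elekes and Vidnyánszky [7]. What we add is that, by Lemma 5, it stays within the linear functions.

**Lemma 6 (Decomposition).** *Every nonnegative linear function $f$ of Baire class one is a countable sum of nonnegative functions, each a difference of upper semicontinuous linear functions.*

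*Proof.* For countable ordinals $\alpha$, define
$$f_\alpha=f-\sum_{\beta<\alpha}(U_\beta-W_\beta),$$
where $U_\beta$ is the upper envelope of $f_\beta$ and $W_\beta$ is the upper envelope of $U_\beta-f_\beta$.

If $f_\alpha\ge0$, then $U_\alpha-f_\alpha\le W_\alpha\le U_\alpha$, so $0\le f_{\alpha+1}\le\min(f_\alpha,W_\alpha)$. Inductively, all these functions are nonnegative and linear, and $U_\gamma\le W_\alpha\le U_\alpha$ for $\gamma>\alpha$. The hypographs of the $U_\alpha$ are decreasing closed subsets of a second countable space. Hence $U_{\alpha+1}=U_\alpha$ for some countable $\alpha$, and then $W_\alpha=U_\alpha$. It suffices to show that $f_\alpha=0$.

First we check that $f_\alpha$ is of Baire class one. It is the infimum of countably many such functions, so each set $\{f_\alpha<t\}$ is $F_\sigma$. For $\gamma>0$, let $U_\gamma^-=\inf_{\beta<\gamma}W_\beta$. This is upper semicontinuous and at least $U_\gamma$. Telescoping, by induction on $\alpha$, gives
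$$f_\alpha=f-U_0+U_\alpha+\sum_{0<\gamma\le\alpha}(U^-_\gamma-U_\gamma).$$
So $f_\alpha$ is also a countable supremum of Baire class one functions, and each $\{f_\alpha>t\}$ is $F_\sigma$.

Suppose $M=\sup f_\alpha=\sup U_\alpha$ is positive. Let $C$ be the closure of $\{U_\alpha>2M/3\}$. Any open set meeting $C$ contains a point where $U_\alpha=W_\alpha>2M/3$. By the definition of the envelopes, it contains a point where $f_\alpha>2M/3$ and a point where $U_\alpha-f_\alpha>2M/3$. Both points lie in $C$, and at the second $f_\alpha<M/3$. So $f_\alpha|_C$ has no point of continuity, a contradiction. ∎

**Lemma 7 (Common densities).** *Let $f_1,\ldots,f_k$ be nonnegative linear functions of Baire class one. There are measurable functions $a_i\ge0$ on records, with sum $1$, such that for every $\pi\in X$ and every $i$, the measure $m^\pi_{f_i}$ has density $a_i$ with respect to $\sum_lm^\pi_{f_l}$.*

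*Proof.* On a finite record $h$, take the $a_i(h)$ proportional to the $c_{f_i}(h)$, and uniform if these all vanish.

For infinite records, let $o(s)=\sum_i\sup f_i^s$. By (3), $o(h)=\sum_xo(hx)$ and $o(jy)\le o(j)$. Define an auxiliary real-valued environment by $\lambda(x|h)=o(hx)/o(h)$, uniform when $o(h)=0$. By induction, $o(s)\le o(\langle\rangle)P_\lambda(s)$.

Let $\lambda^\pi$ be the distribution of the infinite interaction of $\pi$ with $\lambda$. On infinite records we have
$$m^\pi_{f_i}\le o(\langle\rangle)\,\lambda^\pi,\tag{4}$$
since this holds on cylinders.

For an infinite record $\omega$, let $\omega_n$ be its prefix of length $2n+1$. We use the martingale differentiation theorem [9, §20]: for any finite measure $m$ on records, $m([\omega_n])/\lambda^\pi([\omega_n])$ converges $\lambda^\pi$-almost everywhere to the density of the absolutely continuous part of $m$. Adding a constant to $f$ does not change any $f^j$, so
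$$D^\pi f(\omega)=\lim_n\frac{f^{\omega_n}(\pi)}{P_\lambda(\omega_n)}$$
exists almost everywhere for every linear $f$.

Call $f$ **good** if a single measurable function $\phi_f$ equals $D^\pi f$ $\lambda^\pi$-almost everywhere for every $\pi\in X$. For $\beta:H_A\to\mathbb R$, let $\beta'(\omega)=\lim_n\beta(\omega_n)/P_\lambda(\omega_n)$ where this exists and is finite, and $0$ elsewhere. Then $\beta'$ is measurable. We make three observations.

- *Lower semicontinuous linear functions are good.* After adding a constant, their record measures are concentrated on finite records, so $\phi_f=0$ works.
- *If $f$ is good, so is $-f$.* The number $\beta(j)=f^j(\pi)+(-f)^j(\pi)$ does not depend on $\pi$, so $\phi_{-f}=\beta'-\phi_f$ works.
- *A bounded countable sum $f=\sum_lt_l$ of nonnegative good functions is good.* The number $\beta(j)=\sum_lt_l^j(\pi)-f^j(\pi)$ does not depend on $\pi$. The finite measure $\sum_lm^\pi_{t_l}$ has absolutely continuous part with density $\sum_l\phi_{t_l}$. So $\phi_f=\sum_l\phi_{t_l}-\beta'$ works, with value $0$ where the series diverges.

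By adding constants, the third observation covers arbitrary finite sums. Lemma 6 now shows that every $f_i$ is good, and we may take $\phi_{f_i}\ge0$. By (4), $m^\pi_{f_i}=\phi_{f_i}\lambda^\pi$ on infinite records. Take the $a_i$ proportional to the $\phi_{f_i}$ there, and uniform where these all vanish. ∎

We can now build the wrapper. Equation (5) below is the flow constraint of [16], for which the record measures provide an explicit solution.

**Proposition 2 (Construction of a wrapper).** *Let $(F_g)_{g\in\overline H_E}$ be nonnegative linear functions of Baire class one, with $F_{\langle\rangle}=1$ and $\sum_vF_{guv}=F_g$ for all $g,u$. There is a wrapper such that, for every $\pi\in X$ and measurable $B$, the probability of producing $g$ with record then in $B$ is $m^\pi_{F_g}(B)$. In particular, $w_g=F_g$ on $X$.*

*Proof.* We use induction on $g$. For empty $g$, the record measure is the unit mass at the empty record, as required. Assume the claim for $g$ and fix $u$. The number
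$$b(j)=\sum_vF_{guv}^j(\pi)-F_g^j(\pi)$$
does not depend on $\pi$. It is nonnegative because $\inf F_g^j=0$.

Put $b^-(jy)=b(j)$, $b^-(\langle\rangle)=0$ and $e(h)=\sum_vc_{F_{guv}}(h)$. By (3), together with $\sum_vF_{guv}=F_g$ for empty $h$,
$$c_{F_g}(h)+b^-(h)=e(h)+\sum_xb(hx).\tag{5}$$
Call this common value $t(h)$. At record $h$, the interview rule stops with probability $e(h)/t(h)$ and sends $x$ with probability $b(hx)/t(h)$. If $t(h)=0$, it stops.

Fix $\pi\in X$. All probabilities below are joint with the event that $g$ has been produced, and all histories are consistent with $\pi$.

By induction on $h$, the interview visits $h$ with probability $t(h)$: it starts there with probability $c_{F_g}(h)$, and arrives from the preceding record with probability $b^-(h)$. So it consults $\pi$ at $j$ with probability $b(j)$.

The final record extends $j$ iff the initial record did or the interview consults $\pi$ at $j$. These events are disjoint, with total probability
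$$F_g^j(\pi)+b(j)=\sum_vF_{guv}^j(\pi).$$
The total mass is $F_g(\pi)=\sum_vF_{guv}(\pi)$. These values determine a measure on records, so the final record is distributed as $\sum_vm^\pi_{F_{guv}}$.

For the answer rule, use the densities which Lemma 7 gives for the functions $F_{guv}$, $v\in\overline{\mathcal A}$. The claim follows for every $guv$. ∎

**Proposition 3 (Positive parts of Theorem 2).** *Under (S) or (D), the transformation is implemented by a wrapper of the kind shown in the table.*

*Proof.* By Proposition 1 and (1), each $F_g$ is linear and of Baire class one on $X$. Proposition 2 gives a wrapper with $w_g=F_g$ there. In case (S), Proposition 1, Lemma 1 and (2) extend this equality to all agents.

Suppose $R\ge0$. Then $V^\pi_\nu$ is an increasing limit of continuous functions on $X$, so each $F_g$ is lower semicontinuous. Its record measures are concentrated on finite records, so the wrapper terminates.

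For boundedness, it suffices that each $F_g$ be locally constant on $X$. By compactness it then depends on finitely many coordinates, so $F_g^j=0$ for all sufficiently long $j$.

(Case (D), $R\ge0$.) Both $F_g$ and $1-F_g$, a finite sum of other $F_{g'}$, are lower semicontinuous. So $F_g$ is continuous and $\{0,1\}$-valued, hence locally constant.

(Case (S), $\mathbb K=\mathbb Q$.) Suppose $F_g$ is not locally constant at $\rho$. For $n\ge1$, choose $\rho_n\in X$ agreeing with $\rho$ on histories shorter than $2n$, with $d_n=F_g(\rho_n)-F_g(\rho)\ne0$. Choose positive rationals $\varepsilon_n\le2^{-n}$ with $\varepsilon_{n+1}|d_{n+1}|\le\varepsilon_n|d_n|/3$. For any set $S$ of positive integers,
$$P^\rho+\sum_{n\in S}\varepsilon_n(P^{\rho_n}-P^\rho)$$
is a countable mixture of plans in which each coordinate is a finite rational sum. It is therefore the plan of an agent $\pi_S$. By Proposition 1 and Lemma 1,
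$$F_g(\pi_S)=F_g(\rho)+\sum_{n\in S}\varepsilon_nd_n.$$
Distinct sets $S$ give distinct values. This is impossible, because $F_g$ is rational-valued. ∎

**Proposition 4 (Negative parts of Theorem 2).** *If $\mathscr F$ allows stochastic environments, the entries "terminating" and "unrestricted" cannot be improved.*

*Proof.* Fix a percept $x_0$, an action $y_0$, and deterministic destination agents $\sigma_0,\sigma_1,\sigma_2$ with distinct plans. Three distinct $\{0,1\}$-valued vectors are never collinear. Let $k(z)$ be the number of actions other than $y_0$ in the record $z$, capped at $2$.

Consider a wrapper which interviews only on its first turn, sends only $x_0$, and then behaves as $\sigma_{k(z)}$. Its performance in a destination environment $\mu$ is
$$\sum_{i=0}^2\Pr\nolimits_\pi(k=i)\,\overline V^{\sigma_i}_\mu.\tag{6}$$

(Unrestricted entries.) Let the interview go on forever. This defines a non-collinear conversion in case (D), and in case (S) when $\mathbb K=\mathbb R$. Truncating the interview shows that (6) is a pointwise limit of basic functions. So the conversion is a transformation by Lemma 2(2c).

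Agents which depart from $y_0$ exactly once, later and later, are sent to $\sigma_1$. Their limit is sent to $\sigma_0$. By Lemma 3, no terminating wrapper does this.

(Terminating entry.) Let the interview stop with probability $\frac12$ at each step. The agents departing from $y_0$ never, only initially, and always give $k$ the distributions $(1,0,0)$, $(\frac12,\frac12,0)$ and $(\frac12,\frac14,\frac14)$. So the conversion is not collinear. After subtracting $\min_i\overline V^{\sigma_i}_\mu$, the function (6) falls under Lemma 2(2b), so the conversion is a transformation.

Any coordinate on which $P^{\sigma_0}$ and $P^{\sigma_1}$ differ is affected by a single arbitrarily late departure. No bounded wrapper has this property. ∎

Propositions 3 and 4 together prove Theorem 2.

### 4.2 Consequences

In this subsection both frameworks are fully stochastic. Theorems 1 and 2 immediately give the following, which covers all non-collinear self-transformations of the fully stochastic framework of [3].

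**Corollary 1 (Classification).** *Suppose that $R,\overline R\ge0$, or that $\mathbb K=\mathbb Q$ and $R$ takes a negative value. A non-collinear conversion is a transformation iff it is implemented by a terminating wrapper. If $\mathbb K=\mathbb Q$, "terminating" may be replaced by "bounded".*

Call a conversion **continuous** if each $F_g$ is continuous for the product topology on action probabilities. This includes every conversion performed by a procedure which samples the agent's actions, at any histories and as often as it likes, and almost surely acts after finitely many samples. Indeed, $F_g$ and $1-F_g$ are then sums of nonnegative monomials in the action probabilities, so both are lower semicontinuous. Voting and search with rewinding are of this kind.

**Corollary 2 (Converse of the Preservation Theorem).** *Suppose $\overline R\ge0$ or $R$ takes a negative value. For a continuous non-collinear conversion, the following are equivalent:*

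1. *it preserves relative intelligence;*
2. *it is a transformation;*
3. *it is implemented by a terminating wrapper.*

*Proof.* Theorem 1 gives $3\Rightarrow2$, and the Preservation Theorem gives $2\Rightarrow1$.

Assume 1. By Lemma 4, $F_g$ preserves averages of $2^n$ plans. Every real relation among finitely many deterministic plans is a combination of integer relations. An integer relation equates two sums of plans, and the empty coordinate shows that they have equally many terms. Padding both sums to $2^n$ terms shows that $F_g$ respects the relation. So $F_g$ is linear and continuous on $X$, and Proposition 2 gives a terminating wrapper with $w_g=F_g$ there.

By (2), $w_g(\pi)=F_g(\pi)$ whenever $\kappa_\pi$ has finite support and dyadic weights. Such agents are dense, and $w_g$ is continuous by Lemma 3. So equality holds everywhere. ∎

*Example 2.* With two actions, let $\pi^*$ sample $\pi$ three times at each history and follow the majority. This fixes deterministic agents, so it is not collinear. It changes a first-action probability $p$ to $3p^2-2p^3$, which does not preserve midpoints. By Lemma 4, majority voting does not preserve relative intelligence.

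Finally, [3] asks whether reward sets such as $\{0,1\}$ and $\{-1,0,1\}$ give equivalent frameworks. We can answer this for transformations which lose none of the destination's agents. Call a conversion **onto** if every destination plan is some $P^{\pi^*}$.

**Corollary 3 (Punishments).** *An onto transformation from $\mathscr F$ to $\overline{\mathscr F}$ exists iff $\overline R\ge0$ or $R$ takes a negative value.*

*Proof.* ($\Leftarrow$) We use block coding (cf. [14]). Choose $L$ with $|\mathcal E|^L\ge|\overline{\mathcal E}|$ and $|\mathcal A|^L\ge|\overline{\mathcal A}|$. On each turn the wrapper sends $L$ percepts encoding $u$, followed by $L$ fixed percepts. It decodes the last $L$ actions by a fixed surjection onto $\overline{\mathcal A}$. Every destination agent is reproduced by a source agent which decodes its percepts and spells out its actions. Apply Theorem 1.

($\Rightarrow$) Suppose $R\ge0$, $\overline R$ takes a negative value, and an onto transformation exists. It is not collinear, so a terminating wrapper implements it.

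Fix $v\ne v'$. Let $\sigma$ always play $v$, and let $\sigma_n$ play $v'$ on turn $n$ and $v$ otherwise. Choose $\pi_n$ with $P^{\pi_n^*}=P^{\sigma_n}$. This plan is $\{0,1\}$-valued, so by (2), $\kappa_{\pi_n}$-almost every deterministic agent is converted to it. Choose one, $\rho_n$. A subsequence converges to some $\rho\in X$, and $P^{\rho^*}=P^\sigma$ by Lemma 3.

Let $\mu$ issue one fixed negative reward after the first $v'$, and reward $0$ otherwise. By Faithfulness, the values $V^{\rho_n}_{\mu_*}$ are all equal and are strictly below $V^\rho_{\mu_*}$. But $R\ge0$ makes performance in $\mu_*$ lower semicontinuous, a contradiction. ∎

## 5 Summary and conclusion

We asked what a transformation between RL frameworks can do to an agent. For deterministic agents, and for non-collinear transformations between fully stochastic frameworks, it can do only what a wrapper can (Theorem 2). Two seemingly minor conventions, the number system for probabilities and the availability of negative rewards, decide whether the wrapper's interviews are bounded, almost surely finite, or possibly infinite.

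For continuous non-collinear conversions of a fully stochastic framework to itself, the sufficient condition of [3] for preserving relative intelligence is also necessary (Corollary 2). If such a conversion uses cloning or rewinding and preserves relative intelligence, it could have done without them. Under onto transformations in both directions, the fully stochastic frameworks fall into exactly two classes, those with punishments and those without (Corollary 3).

Some questions remain. We have not determined which non-terminating wrappers are transformations, nor which wrappers are transformations when only the destination allows punishments. Pairs of frameworks outside (S) and (D) are not covered by Theorem 2. Our wrappers are also mathematical objects rather than programs, and it would be interesting to know when a computable transformation has a computable wrapper.
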